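# How Accurate Can Power Spectral Clustering Be?

Claude

*Autonomous unpublished manuscript*

**Abstract** Power Ratio cut (PRcut) contracts the heavy edges of a similarity graph before computing eigenvectors. It was proposed as a fast substitute for spectral clustering. In this article we determine its worst-case accuracy for the ratio cut, for a fixed number of clusters and eigenvectors. With an explicit threshold and a sweep rounding, PRcut is within a factor $\mathcal O(n^{2/3})$ of the optimum on every weighted graph with $n$ vertices, and within $\mathcal O(\sqrt n)$ on image grids. Spectral clustering and Maximum Spanning Tree (MST) clustering can both lose a factor $\Omega(n)$ on these grids. No threshold, monotone bucketing, power $p\ge1$ or rounding improves either order. We then allow each edge to be reweighted or contracted by any rule that sees its neighborhood of radius $k$. The best achievable exponent is $(1+\alpha_k)/(2+\alpha_k)$, where $1+\alpha_k$ is the upper growth exponent of the maximum number of edges in a graph of girth at least $2k+2$. For $k=1,2,3,5$ the optimal factors have exact orders $n^{2/3}$, $n^{3/5}$, $n^{4/7}$ and $n^{6/11}$.

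**Keywords** Spectral clustering, Power Ratio cut, MST-based clustering, Approximation ratio, Girth.

## 1 Introduction

Spectral clustering relaxes the ratio cut problem to an eigenvalue problem and rounds the eigenvectors to a partition [20]. MST-based clustering merges vertices along the heaviest edges. Challa, Danda, Daya Sagar and Najman [6] combine the two by raising the edge weights to a power $p$ and letting $p\to\infty$. Their algorithm, *PRcut*, contracts all edges above a threshold and solves an eigenvalue problem on the result. In their experiments it is faster than spectral clustering, and sometimes more accurate. They give no approximation guarantee, and the threshold depends on an empirical bucketing of the weights.

The accuracy of ordinary spectral methods has been studied before. For unit weights and maximum degree $\Delta$, the Cheeger inequality [18] gives a bipartition within $\mathcal O(\sqrt{n\Delta})$ of the optimum. In [12], symmetric graphs of bounded degree are constructed on which every threshold cut of the second eigenvector loses $\Omega(n^{1/3})$. Recently, [13] considered threshold cuts of *all* eigenvectors of the normalized Laplacian, and obtained losses of $\Omega(n)$ for weighted graphs and $\Omega(n^{1/6})$ for unweighted ones. These works keep the weights fixed. For Lipschitz probability densities, [7] shows that it helps to use different powers of the density in the cut and in the eigenvalue problem. Semidefinite programming gives much stronger guarantees [1]. Our question is what can be achieved by local preprocessing followed by a fixed number of eigenvectors.

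For a fixed number of clusters and eigenvectors, this article makes the following contributions.

1. We give a rule for the threshold of PRcut. With sweep rounding, the loss is $\mathcal O(\min\{\sqrt{nd},n^{2/3}\})$ for arbitrary positive weights, where $d$ bounds the ratio of edges to vertices in every subgraph (theorem 1).
2. We determine the best exponent attainable by rules of any fixed radius $k$, in terms of the extremal function for girth (theorems 2 and 3). PRcut is already optimal for radius 1.
3. On image grids, we show that the order $\sqrt n$ is optimal over all monotone bucketings, powers $p\ge 1$ and roundings (theorem 4).
4. We find the worst-case loss of every fixed power $p\ge1$ (theorem 5). The best power is $2$ for bounded degrees and $3/2$ for unrestricted degrees.

Section 2 fixes the notation. Section 3 gives the guarantees and section 4 the matching examples. Section 5 treats images and finite powers. The proofs are in the appendix.

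**Gist of the article:** Spectral clustering can prefer a slow variation along a chain of heavy edges to a jump across a few light ones. Contraction removes this possibility. A costly cut must then have many edges, and many edges need many vertices. The same principle underlies the maximum flow algorithm of Goldberg and Rao [11], where heavy arcs get length zero and the factor $\min\{\sqrt{|E|},n^{2/3}\}$ also appears. A rule of radius $k$ can also contract edges whose ends are joined by many short paths. What survives behaves like a graph without short cycles. Conversely, we turn dense graphs without short cycles into inputs on which all edges look alike and the first eigenvectors miss the good partition.

## 2 Background

Throughout, $\mathcal G=(V,E,W)$ is a simple connected graph with $n$ vertices and positive edge weights. It has *density at most* $d$, where $d\ge1$, if every $U\subseteq V$ spans at most $d|U|$ edges. The 4-adjacency graph of an image has density at most $2$.

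We fix the number of clusters $m\ge2$ and the number of eigenvectors $r\ge m$. Constants in $\mathcal O$, $\Omega$, $\lesssim$ and $\asymp$ may depend on $m$ and $r$, and on $p$ when a power is fixed.

### 2.1 Ratio Cut and Spectral Embeddings

Let $\partial A$ be the set of edges with exactly one end in $A$, and put $\phi(A)=W(\partial A)/|A|$. For a partition into $m$ nonempty clusters,
$$Rcut(A_1,\dots,A_m)=\frac12\sum_{i=1}^m\phi(A_i).$$
The minimum is denoted by $\mathrm{OPT}$. The *loss* of a partition is $Rcut/\mathrm{OPT}$, always measured with the original weights.

A *reweighting* is a map $c:E\to(0,\infty]$. Edges with $c(e)=\infty$ are *contracted*, and the others are *free*. With $\infty\cdot0=0$, the energy of $x\in\mathbb R^V$ is
$$\mathcal E_c(x)=\sum_{uv\in E}c(uv)(x_u-x_v)^2.$$
The vectors of finite energy form a subspace $X_c$. Let $\lambda_1(c)\le\lambda_2(c)\le\cdots$ be the eigenvalues of $\mathcal E_c$ on $X_c$, for the Euclidean inner product of $\mathbb R^V$. We set $\lambda_i(c)=\infty$ when $i>\dim X_c$.

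An *$r$-embedding* is an $n\times r$ matrix whose columns are orthonormal eigenvectors for $\lambda_1(c),\dots,\lambda_r(c)$. A *rounding* of it is any partition into $m$ nonempty clusters that keeps vertices with equal rows together. This includes threshold cuts and k-means with consistent tie-breaking. We say that $c$ *loses a factor* $\rho$ on $\mathcal G$ if every rounding of every $r$-embedding has loss at least $\rho$.

### 2.2 Power Ratio Cut and Local Reweightings

Spectral clustering uses $c=W$. PRcut with threshold $\tau$ contracts the edges with $W(e)>\tau$ and keeps the other weights. This is problem (35) of [6], with the two buckets $W\le\tau$ and $W>\tau$.

For a bucketing $\widehat W$, the exponentiated graph of [6] has weights $\widehat W^{\,p-1}W$. A bucketing is *monotone* if it is a nondecreasing function of $W$. We call $c$ *amplifying* if $c=\psi(W)$ with $\psi(w)/w$ nondecreasing. This covers PRcut at every threshold, and the exponentiated graphs of all monotone bucketings for all $p\ge1$.

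**Definition 1 (Local Reweighting)** Let $k\ge1$. The *$k$-view* of an edge $uv$ is the weighted subgraph, with $uv$ marked, formed by the edges having an end within $k-1$ steps of $\{u,v\}$. A reweighting is *$k$-local* if edges with isomorphic $k$-views get equal values.

Any function of the weight of an edge and the degrees of its ends is 1-local. The function itself may be chosen with full knowledge of the graph.

### 2.3 Graphs of Large Girth

Let $\mathrm{ex}_k(j)$ be the largest number of edges in a graph on $j$ vertices with no cycle of length at most $2k+1$. Define
$$\alpha_k=\limsup_{j\to\infty}\frac{\log \mathrm{ex}_k(j)}{\log j}-1,\qquad \beta_k=\frac{1+\alpha_k}{2+\alpha_k}.$$
It is classical that $\alpha_k>0$ and that $\mathrm{ex}_k(j)\le2j^{1+1/k}$, the Moore bound [10]. The girth conjecture of Erdős [9] predicts $\alpha_k=1/k$.

We use the following results. Here a $\Delta$-regular graph is called an *expander* if its second largest adjacency eigenvalue is at most $2\sqrt\Delta$.

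- **(F1)** A regular graph of even degree is an edge-disjoint union of 2-factors (Petersen's theorem [8]).
- **(F2)** For all $\Delta\ge3$ and $i\ge1$ there is a simple bipartite $\Delta$-regular expander on $2^i\Delta$ vertices [17].
- **(F3)** For $k\in\{2,3,5\}$ and every prime $t$ there is a $(t+1)$-regular expander of girth $2k+2$ on $2(1+t+\dots+t^k)$ vertices. These are incidence graphs of generalized polygons [2,4].
- **(F4)** For infinitely many $b$ there is a 74-regular expander on $b$ vertices with girth $\Omega(\log b)$ [16].
- **(F5)** There is a constant $C$ such that, for $\Delta\le j/2$, every graph on $j$ vertices with average degree at least $C\Delta\log(j/\Delta)$ has a $\Delta$-regular subgraph [5, theorem 1.5].

## 3 Accuracy of Power Ratio Cut

We treat PRcut together with an extension. Put $W_0=W$. For $k\ge1$, let $W_k(uv)$ be the least weight of a set of edges separating $u$ from $v$ in the $k$-view of $uv$. Note that $W_k\ge W$. Define
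$$c_\tau(e)=\begin{cases}\infty&\text{if }W_k(e)>\tau,\\ W(e)&\text{otherwise.}\end{cases}$$
For $k=0$ this is PRcut. For $k\ge1$ it is $k$-local, and amounts to running the MST phase on $W_k$. Contracting well-connected pairs is a familiar step in minimum cut algorithms [19].

### 3.1 Threshold and Rounding

The threshold is chosen to balance the $m$-th eigenvalue:
$$\tau^*=\min\{\tau>0:\ n\lambda_m(c_\tau)\le\tau\}.$$
Let $\tau_0$ be the least $\tau$ with $\dim X_{c_\tau}\ge m$. It is the $(m-1)$-th smallest weight in an MST for $W_k$.

**Lemma 1** *The condition $n\lambda_m(c_\tau)\le\tau$ holds exactly when $\tau\ge\tau^*$. Moreover, $\tau_0\le\tau^*\le n^2\tau_0$ and $\tau^*\le2n\,\mathrm{OPT}$.*

For the rounding we use a crude form of the localization argument of Lee, Oveis Gharan and Trevisan [15].

**Lemma 2** *From any $m$-embedding of $c$ one can construct nonzero functions $f_1,\dots,f_m:V\to[0,\infty)$ with disjoint supports, such that $f_j(v)$ depends only on the row of $v$ and $\mathcal E_c(f_j)\lesssim\lambda_m(c)\|f_j\|^2$.*

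Let $S_j$ minimize $\phi$ among the nonempty sets $\{f_j>t\}$ with $t>0$. Add all uncovered vertices to a largest $S_j$. We call this the *sweep rounding*. The boundary of the enlarged set lies in the union of the other boundaries, so
$$Rcut\le(m-1)\max_j\phi(S_j).\tag{1}$$

**Algorithm 1** PRcut with a balanced threshold.

**Input:** A graph $\mathcal G$, the number of clusters $m$, and a radius $k\ge0$.
**Output:** A partition into $m$ clusters.

1. Compute $W_k$, an MST for $W_k$, and $\tau_0$.
2. By binary search over $0\le i\le\lceil2\log_2n\rceil$, find the least $\tau=2^i\tau_0$ with $n\lambda_m(c_\tau)\le\tau$.
3. Return the sweep rounding of an $m$-embedding of $c_\tau$.

The algorithm solves $\mathcal O(\log\log n)$ contracted eigenvalue problems, which need not be smaller than the original one. By lemma 1, its threshold lies in $[\tau^*,2\tau^*]$. Hence
$$\tau\le4n\,\mathrm{OPT},\qquad\lambda_m(c_\tau)\le4\,\mathrm{OPT}.\tag{2}$$

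### 3.2 Approximation Guarantees

The next lemma replaces the Cheeger inequality. Intuitively, $\sigma_e$ measures how much $f$ varies along $e$. Edges with a large variation cost energy, while those with a small variation are confined to few vertices.

**Lemma 3** *Let $\mathcal G$ have density at most $d$. Let $f\ge0$ be nonzero with $\mathcal E_c(f)\le R\|f\|^2$, where $0<R<\infty$. There are a nonempty set $S=\{f>t\}$ with $t>0$, and numbers $\sigma_e\in(0,1]$ for $e\in\partial S$, such that, with $s=|S|$:*

*(a) $\sum_{e\in\partial S}c(e)\sigma_e\le192Rs$.*

*(b) $\sum_{e\in\partial S,\ \sigma_e<1/4}1/\sigma_e\le56ds$.*

*(c) For every $\rho\in(0,1/4]$, the edges of $\partial S$ with $\sigma_e<\rho$ touch at most $224s\rho$ vertices.*

**Proposition 1** *Let $K\ge1$ and $0\le\alpha\le1$. Suppose that, at the threshold $\tau$ of algorithm 1, the free edges inside any set of $j$ vertices have total weight at most $K\tau j^{1+\alpha}$. Then the loss is $\mathcal O\big((Kn^{1+\alpha})^{1/(2+\alpha)}\big)$.*

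A free edge has weight at most $\tau$. We may therefore take $(K,\alpha)=(d,0)$ or $(1,1)$, which proves the first guarantee.

**Theorem 1** *On every graph of density at most $d$, algorithm 1 with $k=0$ has loss $\mathcal O(\min\{\sqrt{nd},\,n^{2/3}\})$.*

For larger radii the free edges are sparser. The proof of the next lemma adapts the blocking set argument of Bodwin and Patel [3] to weighted cuts.

**Lemma 4** *For $k\ge1$, the free edges of $c_\tau$ inside any set of $j$ vertices have total weight at most $4\tau\,\mathrm{ex}_k(j)$.*

Inserting the Moore bound, or the definition of $\alpha_k$, into proposition 1 gives the following.

**Theorem 2** *For $k\ge1$, algorithm 1 has loss $\mathcal O(n^{(k+1)/(2k+1)})$, with a constant independent of $k$. For every $\varepsilon>0$ its loss is also $\mathcal O_{k,\varepsilon}(n^{\beta_k+\varepsilon})$.*

## 4 Limits of Local Reweighting

The main result is that other local rules and other roundings cannot do better.

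**Theorem 3** *Fix $r\ge m\ge2$. In each case below there is a regular graph with unit weights and at most $n$ vertices on which every $k$-local reweighting loses the stated factor.*

*(a) For $k=1$, $d\ge32$ and all large $n$, the factor is $\Omega(\min\{\sqrt{nd},n^{2/3}\})$, and the graph has density at most $d$.*

*(b) For $k\in\{2,3,5\}$ and all large $n$, the factor is $\Omega(n^{(k+1)/(2k+1)})$.*

*(c) For any fixed $k\ge1$ and $\varepsilon>0$, and infinitely many $n$, the factor is $n^{\beta_k-\varepsilon}$.*

*(d) For $k=\lfloor\gamma\log n\rfloor$ with a small constant $\gamma>0$, and infinitely many $n$, the factor is $\Omega(\sqrt n)$.*

Thus $\beta_k$ is the optimal exponent for radius $k$. It equals $(k+1)/(2k+1)$ if and only if the girth conjecture holds in the form $\alpha_k=1/k$.

### 4.1 Layered Graphs

Our examples follow the idea of [12] that a symmetry can hide a good cut from the first eigenvectors. Put $q=13m^2r$. For positive integers $b$ and $\ell$, let $a=q\ell$ and
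$$V=\mathbb Z_m\times\mathbb Z_a\times\{1,\dots,b\},\qquad n=mqb\ell.$$
The vertex $(j,i,v)$ lies in *sheet* $j$, *layer* $i$ and *cell* $(j,i)$. A *block* consists of $\ell$ consecutive layers starting at a multiple of $\ell$. Vertices that differ only in their sheet are *twins*. Let $P$ be the orthogonal projection that averages over twins.

**Lemma 5** *Suppose that a reweighting $c$ of a graph on $V$ satisfies the following conditions.*

- *(L1) $\mathcal E_c(x)=\mathcal E_c(Px)+\mathcal E_c(x-Px)$ for all $x$.*
- *(L2) For all $x$ and all $u,v$ in one cell, $(x_u-x_v)^2$ is at most the energy inside that cell.*
- *(L3) Consecutive cells of the same sheet and block are joined by a regular bipartite graph whose edges have equal $c$-weights, of total at least $\ell$.*
- *(L4) In every block, sheets $j$ and $j+1$ are joined by an edge with $c\ge1$, for $0\le j<m-1$.*
- *(L5) If $x$ equals $y_i$ on layer $i$ for every $i$, then $\mathcal E_c(x)\le2m\ell\sum_{i\in\mathbb Z_a}(y_{i+1}-y_i)^2$.*

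*Then twins have equal rows in every $r$-embedding. Suppose further that the original weights satisfy:*

- *(L6) The edges between sheets have total weight at most $mq$, and $\phi(A)\ge\kappa/n$ for every union $A$ of twin classes with $0<|A|\le n/2$.*

*Then $c$ loses a factor $\kappa/(2m^2q)$.*

Equality of rows passes to limits. The lower bounds obtained from lemma 5 therefore also apply to limits of embeddings as $p\to\infty$, the $\Gamma$-limits considered in [6].

### 4.2 Hiding the Sheets

To prevent a local rule from recognizing the edges between sheets, we build the layered graph as a covering of a regular graph of large girth.

**Proposition 2** *Let $B$ be a regular graph on $b$ vertices with no cycle of length at most $2k+1$. Suppose its edges are partitioned into a union $F$ of $\delta\ge1$ edge-disjoint 2-factors, a single edge $e_0$, and a set $T$. Suppose that, for a positive integer $D$,*
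$$(x_u-x_v)^2\le D\sum_{u'v'\in T}(x_{u'}-x_{v'})^2\quad\text{for all }x,u,v.\tag{3}$$
*Then there is a connected regular graph of the same degree, with unit weights and $mqb^2\delta D$ vertices, on which every $k$-local reweighting loses a factor $b\delta/(2m^2q)$.*

## 5 Applications and Analysis

### 5.1 Comparison with Spectral and MST-based Clustering

An *image grid* is the 4-adjacency graph of an $N\times N$ image with arbitrary positive edge weights, so that $n=N^2$. Theorem 1 bounds the loss of PRcut on it by $\mathcal O(\sqrt n)$.

**Theorem 4** *For every multiple $N$ of $q$, each of the following holds for some weighting of the $N\times N$ grid.*

*(a) Every amplifying reweighting loses a factor $\Omega(\sqrt n)$.*

*(b) Spectral clustering loses a factor $\Omega(n)$.*

*(c) MST-based clustering, which deletes the $m-1$ lightest edges of an MST, has loss $\Omega(n)$.*

In the worst case, PRcut with the balanced threshold and sweep rounding is thus polynomially more accurate than both methods it combines.

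### 5.2 Finite Powers

One may avoid the threshold search by using $c=W^p$ for a fixed $p$. Define
$$\Psi_p(n,\Delta)=\begin{cases}n^{1/p}&1\le p<3/2,\\ n^{2/3}(\log\Delta)^{1/3}&p=3/2,\\ (n\Delta^{2p-3})^{1/p}&3/2<p\le2,\\ (n\Delta)^{1-1/p}&p>2.\end{cases}$$

**Theorem 5** *Fix $p\ge1$. Let $n$ be large and $6\le\Delta\le n$. On every graph with at most $n$ vertices and at most $\Delta$ edges at each vertex, the sweep rounding of an $m$-embedding of $W^p$ has loss $\mathcal O(\Psi_p(n,\Delta))$. On some such graph, $W^p$ loses a factor $\Omega(\Psi_p(n,\Delta))$.*

For bounded degrees, $p=2$ is the only power in this range that attains the order $\sqrt n$. For unrestricted degrees, no fixed power matches PRcut.

**Table 1** Worst-case loss for fixed $m$. The upper bounds use sweep rounding.

| Method | All weighted graphs | Image grids |
|---|---|---|
| Spectral clustering | $\Theta(n)$ | $\Theta(n)$ |
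| MST-based clustering | $\Omega(n)$ | $\Omega(n)$ |
| Best fixed power $p\ge1$ | $\Theta(n^{2/3}\log^{1/3}n)$ | $\Theta(\sqrt n)$ |
| PRcut, balanced threshold | $\Theta(n^{2/3})$ | $\Theta(\sqrt n)$ |

## 6 Conclusion

With a suitable threshold and rounding, the MST phase of PRcut reduces the worst-case loss of spectral clustering from order $n$ to order $n^{2/3}$, and to order $\sqrt n$ on images. Other bucketings and powers cannot reduce it further. On general graphs, rules that look beyond the ends of an edge can do better, and the extremal function for girth determines the gain.

The lower bounds cover k-means rounding, but the upper bounds do not. The guarantees also concern only the ratio cut. Whether a local rule gives comparable guarantees for the normalized cut is left for future research.

## 7 Appendix

### Proof of Lemma 1

As $\tau$ increases, $X_{c_\tau}$ grows, and on it $\mathcal E_{c_\tau}=\mathcal E_W$. So $\lambda_m(c_\tau)$ is a nonincreasing, right-continuous step function, infinite exactly for $\tau<\tau_0$. This gives the existence of $\tau^*$, the first assertion, and $\tau^*\ge\tau_0$.

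At $\tau_0$ all free edges have weight at most $\tau_0$. Comparison with the complete graph gives $\lambda_m(c_{\tau_0})\le n\tau_0$. Hence $\tau^*\le n^2\tau_0$.

Let $A_1,\dots,A_m$ be optimal and put $\tau=2n\,\mathrm{OPT}$. If $e\in\partial A_i$, then $\partial A_i$ separates the ends of $e$ in every subgraph. Thus $W_k(e)\le W(\partial A_i)\le\tau$, and $e$ is free. The orthonormal vectors $\mathbf 1_{A_i}/\sqrt{|A_i|}$ therefore lie in $X_{c_\tau}$. The trace of the energy on their span is $2\,\mathrm{OPT}$. So $\lambda_m(c_\tau)\le2\,\mathrm{OPT}=\tau/n$. ∎

### Proof of Lemma 2

Let $h_v\in\mathbb R^m$ be the rows. For every unit vector $z$,
$$\sum_v\langle h_v,z\rangle^2=1,\qquad\sum_v\|h_v\|^2=m,\qquad\sum_{uv\in E}c(uv)\|h_u-h_v\|^2\le m\lambda_m(c).$$
Put $\eta=1/(8\sqrt m)$ and fix a finite $\eta$-net $\mathcal N$ of the unit sphere.

Suppose $z_1,\dots,z_{j-1}\in\mathcal N$ have been chosen, where $j\le m$. Take a unit vector $z$ orthogonal to them. Rows with $\langle h_v,z\rangle^2\le\|h_v\|^2/(2m)$ contribute at most $1/2$ to the first sum. The other rows therefore have total squared norm at least $1/2$. Among them, a subset of total squared norm at least $1/(2|\mathcal N|)$ has all its directions $h_v/\|h_v\|$ within $\eta$ of one point $z_j\in\mathcal N$. Then $|\langle z_j,z\rangle|\ge1/\sqrt{2m}-\eta>4\eta$, so $\|z_j-z_i\|>4\eta$ for $i<j$.

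Define
$$f_j(v)=\max\big\{0,\ 2\eta\|h_v\|-\big\|h_v-\|h_v\|z_j\big\|\big\}.$$
On the support of $f_j$ the directions are within $2\eta$ of $z_j$, so the supports are disjoint. We have $\|f_j\|^2\ge\eta^2/(2|\mathcal N|)$. Finally, $f_j$ is a 3-Lipschitz function of the row, so $\mathcal E_c(f_j)\le9m\lambda_m(c)$. ∎

### Proof of Lemma 3

We first choose a scale. For $i\in\mathbb Z$, let $n_i=|\{f>2^i\}|$, and let $\mathcal E_i$ be the energy of $f$ truncated to $[2^{i-1},2^i]$. The sum $Z=\sum_i4^in_i$ is finite and at least $\|f\|^2/3$. Also $\sum_i\mathcal E_i\le\mathcal E_c(f)\le3RZ$. Therefore
$$\sum_i\Big(\frac{\mathcal E_i}{3R}+4^{i-1}n_{i-1}\Big)\le\sum_i2\cdot4^in_i.$$
For some $i$ with $n_i>0$ the corresponding terms satisfy the same inequality. Fix this $i$. Then $n_{i-1}\le8n_i$ and $\mathcal E_i\le6R\,4^in_i$. Put
$$g=\min\{1,\max\{0,2^{1-i}f-1\}\},\qquad U=\{0<g<1\},\qquad\sigma_{uv}=|g(u)-g(v)|.$$
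We have $\mathcal E_c(g)\le24Rn_i$ and $|U|\le7n_i$.

We now choose a level $\theta\in(1/4,3/4)$. Each $S_\theta=\{g>\theta\}$ is a level set of $f$ with at least $n_i$ vertices. It is enough to prove (a)–(c) with $n_i$ in place of $s$. We show that each fails on a set of levels of measure at most $1/8$.

An edge $e$ lies in $\partial S_\theta$ for a set of levels of measure at most $\sigma_e$. The integral of the sum in (a) is thus at most $24Rn_i$. An edge of $\partial S_\theta$ with $\sigma_e<1/4$ has both ends in $U$, so the integral of the sum in (b) is at most $d|U|\le7dn_i$. Markov's inequality handles both cases.

If (c) fails at $\theta$, then some interval $(\theta-\rho,\theta+\rho)$ contains $g(v)$ for more than $224n_i\rho$ vertices $v\in U$. We use the usual covering proof of the Hardy–Littlewood maximal inequality [14]. Every compact subset of the union of these intervals is covered by finitely many of them, with no point in three. Their total length is at most $4|U|/(224n_i)\le1/8$.

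Since $3/8<1/2$, some level satisfies all three conditions. ∎

### Proof of Proposition 1

By (2), lemma 3 applies to each $f_j$ of lemma 2 with $R\lesssim\mathrm{OPT}$. By (a), all edges of $\partial S$ are free, so $c_\tau=W$ on them. For $\rho\in(0,1/4]$, bound the edges with $\sigma_e<\rho$ by (c), and the others by (a):
$$W(\partial S)\le K\tau(224s\rho)^{1+\alpha}+192Rs/\rho.$$
Using $s\le n$ and (2),
$$\phi(S)\lesssim\big(Kn^{1+\alpha}\rho^{1+\alpha}+1/\rho\big)\,\mathrm{OPT}.$$
Take $\rho=\frac14(Kn^{1+\alpha})^{-1/(2+\alpha)}$ and apply (1). ∎

### Proof of Lemma 4

For each free edge $e$, fix a set $C_e$ of weight at most $\tau$ that separates its ends in its $k$-view. Every cycle of length at most $2k+1$ through $e$ lies in that view. It must therefore contain an edge of $C_e\setminus\{e\}$.

Sample each free edge $e$ inside the given set independently, with probability $W(e)/(2\tau)$. Keep a sampled edge $e$ if no other edge of $C_e$ was sampled. By independence and the union bound, $e$ is kept with probability at least $W(e)/(4\tau)$. The kept edges contain no cycle of length at most $2k+1$, so there are at most $\mathrm{ex}_k(j)$ of them. Taking expectations proves the lemma. ∎

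### Proof of Lemma 5

By (L1), $P$ maps $X_c$ into itself, and the decomposition of $X_c$ into the range and kernel of $P$ is orthogonal for both the inner product and the energy.

Let $x\in X_c$ with $Px=0$. Fix a block, and let $Q$ be the energy inside it. By (L2), each value of $x$ in the block is within $\sqrt Q$ of the mean of its cell. Let $y_i$ be the cell means along one sheet of the block. Condition (L3) and Jensen's inequality give $\ell\sum_i(y_{i+1}-y_i)^2\le Q$. By Cauchy–Schwarz, any two of these means differ by at most $\sqrt Q$.

So $x$ varies by at most $3\sqrt Q$ on each sheet of the block. By (L4), it varies by at most $4m\sqrt Q$ on the whole block. It sums to zero there, and hence $x_v^2\le16m^2Q$ at each of the $mb\ell$ vertices. Summing over blocks,
$$\mathcal E_c(x)\ge\frac{\|x\|^2}{16m^3b\ell}.\tag{4}$$

The $r$-th Laplacian eigenvalue of the cycle $\mathbb Z_a$ is at most $(\pi r/a)^2$. Lift its first $r$ eigenvectors to vectors constant on layers. This multiplies squared norms by $mb$, so (L5) gives
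$$\lambda_r(c)\le\frac{2\ell}{b}\Big(\frac{\pi r}{q\ell}\Big)^2=\frac{2\pi^2}{169m^4b\ell}<\frac1{16m^3b\ell}.$$
The last step uses $32\pi^2<338\le169m$. By (4), an eigenvector with eigenvalue at most $\lambda_r(c)$ has no component in the kernel of $P$. Thus twins have equal rows.

Under (L6), the smallest cluster of any rounding gives $Rcut\ge\kappa/(2n)$. The partition into sheets gives $\mathrm{OPT}\le m^2q/n$. ∎

### Proof of Proposition 2

Orient the cycles of the 2-factors in $F$, so that every vertex has in-degree and out-degree $\delta$. Write $e_0=u_0v_0$ and put $\ell=b\delta D$. On $\mathbb Z_m\times\mathbb Z_a\times V(B)$, join

- $(j,i,u)$ to $(j,i+1,v)$ for each arc $u\to v$ of $F$;
- $(j,i,u)$ to $(j,i,v)$ for each $uv\in T$;
- $(j,i,u_0)$ to $(j+1,i,v_0)$ if $\ell$ divides $i$, and to $(j,i,v_0)$ otherwise.

By (3), $T$ is connected and spanning, so the resulting graph $\mathcal G$ is connected. The last coordinate maps the neighbors of each vertex bijectively to the neighbors of its image in $B$. Hence $\mathcal G$ is regular. Its cycles project to closed non-backtracking walks, so it has no cycle of length at most $2k+1$.

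All $k$-views of $\mathcal G$ are therefore the same tree, and a $k$-local reweighting is constant. If an $r$-embedding exists, the constant is finite. Scaling does not change eigenvectors, so we may assume $c\equiv D$.

The shift $j\mapsto j+1$ is an automorphism, which gives (L1). Condition (L2) is (3). Consecutive cells are joined by a $\delta$-regular bipartite graph of total $c$-weight $\ell$, which gives (L3) and (L5). The lifts of $e_0$ give (L4), and exactly $mq$ of them join different sheets.

It remains to bound $\phi(A)$ in (L6). Let $y_i$ be the proportion of layer $i$ lying in $A$, which is also the proportion in each of its cells. Let $N_T$ and $N_F$ count the edges of $\partial A$ over $T$ and over $F$. Each cell split by $A$ contributes to $N_T$. By regularity, $b\delta\sum_i|y_{i+1}-y_i|\le N_F$, so each $y_i$ is within $N_F/(b\delta)$ of $|A|/n$. Since $|A|\le n/2$ and $n\ge b^2\delta$,
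$$|A|\le\sum_v\Big|\mathbf 1_A(v)-\frac{|A|}n\Big|\le bN_T+\frac{nN_F}{b\delta}\le\frac{n\,|\partial A|}{b\delta}.$$
Lemma 5 now applies with $\kappa=b\delta$. ∎

### Proof of Theorem 3

*Expanders.* Let $B$ be an expander of even degree $\Delta\ge64$ on $b$ vertices, with girth at least $2k+2$. Its second Laplacian eigenvalue is at least $3\Delta/4$. By (F1), choose $F$ with $\delta=\lfloor\Delta/8\rfloor$, and any $e_0\notin F$.

The Laplacians of $F$ and $e_0$ have norms at most $\Delta/2$ and $2$. The second Laplacian eigenvalue of the remainder $T$ is thus at least $\Delta/4-2\ge2$. Since $(x_u-x_v)^2\le2\|x-\bar x\|^2$, where $\bar x$ is the mean, (3) holds with $D=1$. Proposition 2 gives a graph with $mqb^2\delta\asymp b^2\Delta$ vertices and a loss $\Omega(b\Delta)$.

For (a), let $\Delta$ be the largest even integer not exceeding $\min\{2d,(n/(mq))^{1/3}\}$. Use (F2) with the largest $b$ such that $mqb^2\delta\le n$. Then $b\Delta\asymp\sqrt{n\Delta}$, and the density is at most $\Delta/2\le d$.

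For (b), use (F3) with the largest prime $t$ that gives at most $n$ vertices. By Bertrand's postulate, $n\asymp t^{2k+1}$, while $b\Delta\asymp t^{k+1}$. For (d), use (F4).

*Arbitrary radius.* For (c), write $\alpha=\alpha_k$. Let $j\to\infty$ along a sequence with $\mathrm{ex}_k(j)=j^{1+\alpha+o(1)}$. By (F5), an extremal graph contains a connected $6\delta$-regular subgraph $B$ with $\delta=j^{\alpha+o(1)}$ and $b\le j$ vertices.

Let $z$ be the least positive integer with $\mathrm{ex}_k(z)\ge\delta z/4$. Then $z\to\infty$ and $\delta/4\le z^{\alpha+o(1)}$. Since $\alpha>0$, we get $z\ge j^{1-o(1)}$.

Let $B'$ be any subgraph of $B$ with minimum degree at least $\delta$, and put $h=\lceil\log_2j\rceil+1$. We claim that every ball of radius $h$ in $B'$ has at least $z$ vertices. Indeed, among concentric balls $U_0\subseteq\dots\subseteq U_h$, some pair has $|U_{i+1}|\le2|U_i|$. Then $U_{i+1}$ spans at least $\delta|U_i|/2\ge\delta|U_{i+1}|/4$ edges, so $|U_{i+1}|\ge z$.

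Consequently $b=j^{1-o(1)}$, and $B'$ has at most $j/z=j^{o(1)}$ components. If $B'$ is connected, placing disjoint balls along a shortest path bounds its diameter by $(2h+1)j/z=j^{o(1)}$.

Split $B$ into $3\delta$ two-factors and take the union of $\delta$ of them. For large $j$ it has at most $\delta$ components. While it is disconnected, add a 2-factor containing an edge between two components. This needs fewer than $\delta$ additions. Let $F$ consist of $\delta$ of the unused 2-factors.

The graph $B-F$ is connected and has even degrees, so it has no cut edge. Delete any edge $e_0$ and call the remainder $T$. It is connected and has minimum degree at least $\delta$, so its diameter $D$ is $j^{o(1)}$. Cauchy–Schwarz along a shortest path gives (3). Proposition 2 yields $n=j^{2+\alpha+o(1)}$ vertices and a loss $j^{1+\alpha-o(1)}=n^{\beta_k-o(1)}$. ∎

### Proof of Theorem 4

In (a) and (b), and in the examples for theorem 5, the sheets are identical weighted graphs, every edge between sheets joins twins, and $c$ is a function of $W$. Condition (L1) then holds. On the $m$ copies of an edge it is the decomposition of a sum of squares into mean and deviation. On an edge between twins, $Px$ is constant.

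Cut the grid into $m$ horizontal strips of equal height. These are the sheets. Identify adjacent strips by reflection, so that edges between strips join twins.

(a) The layers are the columns, so $\ell=N/q$ and $b=N/m\ge\ell$. Horizontal edges get weight $\ell/b$, and vertical edges inside a strip get weight $b$. Edges between strips get weight $1$ in the first column of each block, and $1/n$ elsewhere.

Let $c=\psi(W)$ be amplifying. If $\psi(\ell/b)=\infty$, the whole grid is contracted and no embedding exists. Otherwise, scale so that $\psi(\ell/b)=\ell/b$. Then $\psi(b)\ge b$ and $\psi(1)\ge1$. These give (L2), by Cauchy–Schwarz along the cell, and (L4). Conditions (L3) and (L5) are immediate.

The weight between sheets is at most $(m-1)q+1\le mq$. A proper nonempty union of twin classes either splits a cell or separates two adjacent columns. Its boundary thus weighs at least $\ell$. Lemma 5 applies with $\kappa=\ell=\sqrt n/q$.

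(b) Traverse the first strip by a path running alternately down and up its columns, and use the reflected paths in the other strips. The layers are the positions along the path. Thus $b=1$, $\ell=n/(mq)$, and each block consists of $N/q$ full columns.

Path edges get weight $\ell$. In each block, one edge between each pair of adjacent strips gets weight $1$. All other edges get weight $1/(2n^2)$. There are fewer than $2n$ of these, and $(y_i-y_{i'})^2\le n\sum_h(y_{h+1}-y_h)^2$, so (L5) holds. The other conditions hold with $\kappa=\ell$, which gives a loss $\Omega(n)$.

(c) Give the edges inside strips weight $2$, except for the two edges at one corner of the image, which get $1/2$. Between adjacent strips, give one edge weight $1$ and the others $1/n$. The lightest edge of any MST attaches the corner pixel, which becomes a cluster. So $Rcut\ge1/2$, whereas the strips give $\mathrm{OPT}\le m^2/n$. ∎

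### Proof of Theorem 5

*Upper bound.* The normalized indicators of an optimal partition give
$$\lambda_m(W^p)\le\sum_i\frac{W(\partial A_i)^p}{|A_i|}\le n^{p-1}(2\,\mathrm{OPT})^p.$$
Apply lemmas 2 and 3 with $R\lesssim n^{p-1}\mathrm{OPT}^p$ and $d=\Delta$. By (1), it is enough to bound $\phi(S)$. Note that $|\partial S|\le\Delta s$.

By lemma 3(a) and Hölder's inequality, the edges with $\sigma_e\ge1/4$ contribute $\lesssim(R\Delta^{p-1})^{1/p}\lesssim(n\Delta)^{1-1/p}\,\mathrm{OPT}$ to $\phi(S)$. Since $\Delta\le n$, this is $\lesssim\Psi_p\,\mathrm{OPT}$.

For the other edges put $\xi_e=s\sigma_e$. As the graph is simple, lemma 3 gives
$$\sum W(e)^p\xi_e\lesssim Rs^2,\qquad\sum\xi_e^{-1}\lesssim\Delta,\qquad|\{e:\xi_e<y\}|\lesssim y^2\quad\text{for all }y>0.$$
In particular $\xi_e\gtrsim1$. For $p=1$ their contribution to $\phi(S)$ is therefore $\lesssim Rs\lesssim n\,\mathrm{OPT}$.

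For $p>1$, put $\nu=1/(p-1)$ and $M=\sum\xi_e^{-\nu}$. Hölder's inequality gives
$$\Big(\frac1s\sum W(e)\Big)^p\lesssim Rs^{2-p}M^{p-1}.\tag{5}$$
Suppose $\nu\ge1$. The terms with $\xi_e>\Delta$ contribute $\lesssim\Delta^{2-\nu}$ to $M$. Grouping the others dyadically gives $\lesssim\sum_{1\le2^i\le2\Delta}2^{(2-\nu)i}$. Hence $M\lesssim1$ for $p<3/2$, $M\lesssim\log\Delta$ for $p=3/2$, and $M\lesssim\Delta^{2-\nu}$ for $3/2<p\le2$.

If $\nu<1$, then $M\le(\sum\xi_e^{-1})^\nu(\Delta s)^{1-\nu}\lesssim\Delta s^{1-\nu}$. Substituting in (5) and using $s\le n$ gives $\Psi_p$ in each case.

*Lower bound for $p\ne3/2$.* Use the vertex set of section 4.1. In each sheet, join the cells of layers $i$ and $i+1$, for $0\le i<a-1$, by a $\delta$-regular bipartite graph with edge weights $(\ell/(b\delta))^{1/p}$. Its total weight $\kappa$ satisfies
$$\kappa^p=\ell(b\delta)^{p-1}.$$
Make each cell a path with edge weights $b+\kappa$. In each block, join sheets $j$ and $j+1$, for $0\le j<m-1$, by one unit edge between twins. The degrees are at most $2\delta+4$. Conditions (L1)–(L6) hold for $c=W^p$ as in the proof of theorem 4(a).

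Put $n'=\lfloor n/(mq)\rfloor$ and $\delta_0=\min\{\lfloor(\Delta-4)/2\rfloor,n'\}\asymp\Delta$. The choices
$$(b,\delta,\ell)=(1,1,n'),\qquad(\delta_0,\delta_0,\lfloor n'/\delta_0\rfloor),\qquad(n',\delta_0,1)$$
give $\kappa^p\asymp n$, $n\Delta^{2p-3}$ and $(n\Delta)^{p-1}$ respectively.

*Lower bound for $p=3/2$.* Start from the first choice, in which each sheet is a path with edge weights $\ell^{2/3}$. Put
$$\delta_1=\min\{\delta_0,\lfloor\sqrt\ell\rfloor\},\qquad\Lambda=\sum_{h=1}^{\delta_1}\frac1h\asymp\log\Delta,\qquad w=(\ell/\Lambda)^{2/3}.$$
In each sheet, join vertices at distance $h$ along the path by an edge of weight $w/h^2$, for $2\le h\le\delta_1$. The degrees remain at most $\Delta$. We have $\sum_i(y_{i+h}-y_i)^2\le h^2\sum_i(y_{i+1}-y_i)^2$ and $w^{3/2}\Lambda=\ell$, so (L5) still holds. So do (L1)–(L4).

We check (L6) with $\kappa=w\Lambda$. A union $A$ of twin classes corresponds to a set $I$ of layers, with $|I|\le a/2$. Then $\phi(A)$ is the weight cut in one sheet, divided by $|I|$.

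Suppose that $I$ and its complement each contain $\delta_1$ consecutive layers of the path. For each $h\le\delta_1$, every residue class modulo $h$ meets both sets. So at least $h$ edges of length $h$ are cut in each sheet, and the weight cut there is at least $w\Lambda$.

Otherwise, one of the two sets consists of intervals shorter than $\delta_1$. It has at least $|I|/\delta_1$ maximal intervals, each with its own cut edge of weight at least $w$. Thus $\phi(A)\ge w/\delta_1\ge w\Lambda/a$, since $\Lambda\delta_1\le\delta_1^2\le a$.

In both cases (L6) holds, and $\kappa=\ell^{2/3}\Lambda^{1/3}\asymp n^{2/3}(\log\Delta)^{1/3}$. ∎
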